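\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Ag}{\mathcal{A}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\LB}{\mathcal{L}_B}
\newcommand{\LKB}{\mathcal{L}_B^K}
\newcommand{\EDL}{\mathsf{EDL}_n}
\newcommand{\EDM}{\mathsf{EDM}_n}
\newcommand{\KFF}{\mathsf{K45}_n^L}
\newcommand{\KDFF}{\mathsf{KD45}_n^L}
\newcommand{\wC}{{+}\mathsf{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\lk}{\operatorname{lk}}

\begin{document}

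\title{Doxastic Logics on Triangulated Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Van Ditmarsch, Gomes, Lehnherr, M\"uller and Studer proved that two logics of belief and a logic of knowledge and belief are complete for directed hypergraph models. We strengthen these theorems by prescribing the topology of the models. Consider $n\geq 3$ agents, each with infinitely many local variables, and any compact connected triangulable manifold $X$ of dimension $n-1$. The two logics of belief are complete for finite models that triangulate $X$. The combined logic is complete for finite models that triangulate $X$ with finitely many pairs of points identified. It is incomplete for $X$ itself, and one additional axiom scheme restores completeness. We also axiomatize common knowledge and common belief over the class of all closed combinatorial $(n-1)$-manifolds. On a single manifold $X$, the usual axioms for belief and common belief are complete if $n\geq 4$, whereas the validities with common knowledge are not recursively enumerable.\medskip

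\noindent\textbf{Keywords:} Doxastic logic, epistemic logic, directed hypergraphs, manifolds, common knowledge, completeness.
\end{abstract}

\section{Introduction}

In the \emph{simplicial semantics} for epistemic logic \cite{GLR,survey}, the local states of $n$ agents are vertices, and a global state is a simplex with one vertex for each agent. A model is therefore also a topological space. The spaces used in distributed computing are often of a very special kind. Immediate snapshot protocols, for example, subdivide their input complex, so they turn a sphere of inputs into another sphere \cite{HKR}.

Van Ditmarsch, Gomes, Lehnherr, M\"uller and Studer \cite{source} extended this semantics to belief by means of \emph{directed hypergraphs}. They divide each global state into a tail and a head, and an agent regards as possible those global states that have her current local state in their tail. Their main theorem says that a system $\EDL$ of knowledge and belief is sound and complete for simple, $n$-uniform and tail-complete hypergraph models. They obtain corresponding results for two systems $\KFF$ and $\KDFF$ of belief alone. Related simplicial semantics for belief have been axiomatized by Bjorndahl and Sink \cite{BS} and by Sink \cite{Sink}. These results do not control the topology of a countermodel. In particular, they do not say whether an unprovable formula can be refuted on a sphere.

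In this paper, we determine the logics of models of a given manifold type. Let $n\geq 3$, let each agent have infinitely many local variables, and let $X$ be a compact connected triangulable manifold of dimension $n-1$. We show that $\EDL$ remains complete if we admit only finite models whose space arises from $X$ by identifying finitely many pairs of points. For $\KFF$ and $\KDFF$, no identifications are needed. This strengthens Theorems~2 and~3 of \cite{source} for all $n\geq 3$. In the case of $\EDL$, the identifications cannot be avoided: on a manifold, the global states around a vertex form a connected family, and knowledge can detect this. One further axiom scheme yields the exact logic of $X$, which is thus the same for all $X$.

We then add common knowledge and common belief. With the usual fixed-point principles, our extended system is complete for the class of all closed combinatorial manifolds of dimension $n-1$. On a single manifold, the two notions behave very differently. The logic of belief and common belief keeps its usual axiomatization if $n\geq 4$, while the logic of common knowledge has no effective axiomatization for any $n\geq 3$.

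To the best of our knowledge, the epistemic and doxastic logics of manifolds have not been determined before. Completeness for polyhedra of a given shape has been studied in the different setting where formulas denote regions of a polyhedron \cite{convex}, and a connection between bisimulations and coverings is noted in \cite{semi}. Several of our tools are borrowed. The finite canonical models combine the construction of \cite{source} with the standard treatment of common knowledge \cite{HM,FHMV}. Connected sums and handle additions that respect colors come from the theory of balanced complexes \cite{KN,IKN}. The use of contractible loops to prove undecidability follows the work of Gafni and Koutsoupias \cite{GK} and of Herlihy and Rajsbaum \cite{HR} on distributed tasks.

Section~\ref{sec:prelim} recalls the semantics and the proof systems. In Section~\ref{sec:manifolds}, we introduce models on manifolds and the new axiom. Section~\ref{sec:completeness} proves completeness on a fixed manifold, and Section~\ref{sec:common} deals with common knowledge and common belief. We close with some open questions (Section~\ref{sec:conclusion}). Two geometric constructions are carried out in the appendices.

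\section{Preliminaries}\label{sec:prelim}

We fix a set $\Ag$ of $n\geq 3$ agents and pairwise disjoint, countably infinite sets $\Var_a$ of \emph{local variables}, for $a\in\Ag$. The language $\LKB$ is given by
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid B_a\varphi \mid K_a\varphi \qquad (a\in\Ag,\ p\in\Var_a),
\]
and $\LB$ is its fragment without the operators $K_a$. The symbol $\Box$ ranges over the operators $B_a$ and $K_a$ of the language at hand. Either language may be extended by \emph{common operators} $C_S$, one for each non-empty set $S$ of its operators $\Box$. Common belief and common knowledge in arbitrary groups are special cases. A formula is \emph{$a$-basic} if it belongs to $\Var_a$ or has the form $B_a\psi$ or $K_a\psi$.

\begin{definition}[Complexes and Models]
A \emph{chromatic complex} $G$ consists of a set $V(G)$ of vertices, colored by agents, and a non-empty family of \emph{hyperedges} covering $V(G)$. Each hyperedge $E$ is a set containing exactly one vertex $E(a)$ of each color $a$. A \emph{model} is a chromatic complex together with a \emph{tail} $T(E)\subseteq E$ for each hyperedge $E$ and a set $\ell(v)\subseteq\Var_a$ for each vertex $v$ of color $a$. It is \emph{tail-complete} if every vertex lies in some tail.
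\end{definition}

If we read $E$ as the directed hyperedge $(T(E),E\setminus T(E))$, these are the simple $n$-uniform hypergraph models of \cite{source}, with isolated vertices discarded. As in that paper, $\HH_n^{su}$ denotes the class of all models and $\HH_n^{sut}$ the class of tail-complete ones.

\begin{definition}[Satisfaction]
A hyperedge $F$ is a \emph{$K_a$-successor} of $E$ if $E(a)\in F$, and a \emph{$B_a$-successor} of $E$ if $E(a)\in T(F)$. The Boolean connectives have their usual meaning, and
\begin{itemize}
\item $M,E\models p$ iff $p\in\ell(E(a))$, for $p\in\Var_a$,
\item $M,E\models\Box\varphi$ iff $\varphi$ holds at all $\Box$-successors of $E$,
\item $M,E\models C_S\varphi$ iff $\varphi$ holds at all hyperedges reachable from $E$ in one or more steps, each leading to a $\Box$-successor for some $\Box\in S$.
\end{itemize}
\end{definition}

Note that the truth value of an $a$-basic formula at $E$ depends only on $E(a)$.

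We use the three proof systems of \cite{source}. The system $\KFF$ for $\LB$ has all tautologies, modus ponens, necessitation for $B_a$, and the schemes
\begin{gather*}
B_a(\varphi\to\psi)\to(B_a\varphi\to B_a\psi),\qquad
(4)\ B_a\varphi\to B_aB_a\varphi,\qquad
(5)\ \neg B_a\varphi\to B_a\neg B_a\varphi,\\
(\mathrm{Loc})\ (p\to B_ap)\wedge(\neg p\to B_a\neg p)\quad\text{for }p\in\Var_a.
\end{gather*}
The system $\KDFF$ also has (D) $\neg B_a(\varphi\wedge\neg\varphi)$. The system $\EDL$ for $\LKB$ further adds the $\mathsf{S5}$-axioms and necessitation for $K_a$, as well as
\[
(\mathrm{KB})\ K_a\varphi\to B_a\varphi,\qquad
(\mathrm{SP})\ B_a\varphi\to K_aB_a\varphi,\qquad
(\mathrm{SN})\ \neg B_a\varphi\to K_a\neg B_a\varphi.
\]
For a system $\Lambda$, we obtain $\Lambda\wC$ by admitting common operators in all schemes and rules and adding the standard principles
\begin{align*}
(\mathrm{Fix})&\quad C_S\varphi\leftrightarrow\textstyle\bigwedge_{\Box\in S}\Box(\varphi\wedge C_S\varphi),\\
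(\mathrm{Ind})&\quad\text{from }\psi\to\textstyle\bigwedge_{\Box\in S}\Box(\varphi\wedge\psi)\text{, infer }\psi\to C_S\varphi.
\end{align*}
All these axioms and rules are sound in every model, except for (D), which is sound in tail-complete models. A system is \emph{complete} for a class of models if it proves every formula of its language that is valid in the class.

\section{Hypergraph Semantics on Manifolds}\label{sec:manifolds}

The non-empty subsets of the hyperedges of $G$, called \emph{faces}, form a simplicial complex. We write $|G|$ for its geometric realization. The \emph{link} $\lk(\tau)$ of a face $\tau$ consists of the faces $\rho$ disjoint from $\tau$ for which $\rho\cup\tau$ is a face. A \emph{combinatorial sphere} is a complex that is piecewise linearly (PL) homeomorphic to the boundary of a simplex. A \emph{closed combinatorial manifold} is a finite connected complex whose vertex links are combinatorial spheres.

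From now on, a \emph{manifold} is a compact connected triangulable topological manifold of dimension $n-1$, possibly with boundary. A \emph{pinching} of a manifold $X$ is a space obtained from $X$ by identifying finitely many (possibly zero) pairs of points. Every manifold has chromatic triangulations with arbitrarily many pairwise disjoint hyperedges: take iterated barycentric subdivisions, and color each barycenter by the dimension of its face.

\begin{definition}[Models on a Space]
A model is \emph{on} a space $X$ if its complex $G$ is finite and $|G|$ is homeomorphic to $X$. For a manifold $X$, let $\HH(X)$ be the class of models on $X$, and let $\PP(X)$ be the class of models on pinchings of $X$. Let $\MM$ be the class of models whose complex is a closed combinatorial manifold. A superscript $t$ restricts a class to its tail-complete members.
\end{definition}

One combinatorial property of manifolds will be central. The \emph{star} $\st(v)$ of a vertex is the set of hyperedges containing it. Two hyperedges are \emph{adjacent} if they differ in exactly one color. The \emph{components} of a set of hyperedges are those of the adjacency graph on this set.

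\begin{definition}[Normality]
A chromatic complex or a model is \emph{normal} if the star of every vertex has only one component.
\end{definition}

For an agent $a$, consider the \emph{connectedness scheme}
\[
(\mathrm{Con})\qquad \Bigl(\bigwedge_{b\neq a}K_a(\varphi\leftrightarrow\varphi_b)\Bigr)\to(\varphi\to K_a\varphi),
\]
where each $\varphi_b$ is a Boolean combination of basic formulas of agents other than $b$. The antecedent says that, given the local state of $a$, any single other agent can be ignored when evaluating $\varphi$. We write $\EDM$ for $\EDL$ extended by all instances of (Con).

\begin{proposition}\label{prop:sound}
Every model on a manifold is normal, and \textup{(Con)} is valid in every normal model.
\end{proposition}

\begin{proof}
Let $|G|=X$ be a manifold. For a point $x$ in the relative interior of a face $\tau$, we have $H_i(X,X\setminus\{x\})\cong\widetilde H_{i-\dim\tau-1}(\lk(\tau))$, and the left-hand side vanishes for $i<n-1$. So $\lk(\tau)$ is connected whenever $\dim\tau\leq n-3$. We show by downward induction on $\dim\tau$ that the hyperedges containing $\tau$ form one component. This is clear for $\dim\tau\geq n-2$. Otherwise, it holds for $\tau\cup\{u\}$ for each vertex $u$ of $\lk(\tau)$. If $\{u,u'\}\in\lk(\tau)$, some hyperedge contains both $\tau\cup\{u\}$ and $\tau\cup\{u'\}$. Since $\lk(\tau)$ is connected, the claim follows for $\tau$. For vertices, it says that $G$ is normal.

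Now suppose that the antecedent of (Con) holds at a hyperedge $E$ of a normal model. Two adjacent members of $\st(E(a))$ differ in a single color $b\neq a$. They agree on $\varphi_b$, and hence on $\varphi$. By normality, $\varphi$ has the same truth value throughout $\st(E(a))$.
\end{proof}

\begin{example}\label{ex:bowtie}
Let $a,b,c$ be distinct agents, $p\in\Var_b$ and $q\in\Var_c$. The formula
\[
K_a(p\leftrightarrow q)\to(p\to K_ap)
\]
follows from (Con) by taking $\varphi_b=q$ and taking $p$ for $\varphi$ and all remaining $\varphi_e$. So it is valid on every manifold. Now take two hyperedges that share only their $a$-vertex, let $p$ and $q$ be true in the first and false in the second, and put $T(E)=E$ for both. This tail-complete model refutes the formula, which is therefore not provable in $\EDL$.
\end{example}

\section{Soundness and Completeness}\label{sec:completeness}

The proof has two parts. We first satisfy a consistent formula in a finite model, which is normal if (Con) is available. We then reproduce the behavior of this model on a given manifold.\medskip

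\noindent\emph{Finite canonical models.} Let $\Lambda$ be one of $\KFF$, $\KDFF$, $\EDL$ and $\EDM$, with or without common operators. The letters $\Gamma,\Delta,\Theta$ range over maximally $\Lambda$-consistent sets, and $\Gamma/\Box:=\{\psi\mid\Box\psi\in\Gamma\}$. We use two standard facts \cite{FHMV}. A formula is provable iff it belongs to every $\Gamma$. And if $\Box\psi\notin\Gamma$, then there is some $\Delta\supseteq\Gamma/\Box$ with $\psi\notin\Delta$ (the \emph{existence lemma}).

Fix a consistent formula $\varphi_0$. Let $\Sigma$ be the least set that contains $\varphi_0$, is closed under subformulas, and contains $\Box(\psi\wedge C_S\psi)$ whenever $C_S\psi\in\Sigma$ and $\Box\in S$. This set is finite. Let $\Sigma_a$ be the set of its $a$-basic members, and put
\[
\Gamma_a:=(a,\Gamma\cap\Sigma_a),\qquad F_\Gamma:=\{\Gamma_a\mid a\in\Ag\}.
\]
The sets $F_\Gamma$ are the hyperedges of a finite chromatic complex $G^\Sigma$. By (Fix), every member of $\Sigma$ is provably equivalent to a Boolean combination of basic members of $\Sigma$. Hence $F_\Gamma$ determines $\Gamma\cap\Sigma$. For a vertex $u=(a,\Phi)$, let $\delta_u$ be the conjunction of the formulas in $\Phi$ and the negations of those in $\Sigma_a\setminus\Phi$. Then $\delta_u\in\Gamma$ iff $\Gamma_a=u$. We also put $\delta_F:=\bigwedge_{u\in F}\delta_u$ for a set $F$ of vertices.

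\begin{definition}[Finite Canonical Model]
The model $M^c$ has hyperedges $E_\Gamma$, defined as follows. If $\Lambda$ does not have \textup{(Con)}, then $E_\Gamma(a):=\Gamma_a$. If it does, then $E_\Gamma(a):=(\Gamma_a,\mathcal C)$, where $\mathcal C$ is the component of $F_\Gamma$ in the star of $\Gamma_a$ in $G^\Sigma$. In both cases,
\begin{itemize}
\item $\ell(E_\Gamma(a)):=\Gamma\cap\Sigma\cap\Var_a$,
\item $E_\Gamma(a)\in T(E_\Gamma)$ iff $\psi\in\Gamma$ for all $B_a\psi\in\Gamma\cap\Sigma$.
\end{itemize}
\end{definition}

This is well-defined, since $E_\Gamma$, $F_\Gamma$ and $\Gamma\cap\Sigma$ determine each other. The point of the next lemma is that, in the presence of (Con), splitting the vertices destroys no required successor.

\begin{lemma}\label{lem:access}
Let $\Box$ be $B_a$ or $K_a$.
\begin{enumerate}
\item If $\Gamma/\Box\subseteq\Delta$, then $E_\Delta$ is a $\Box$-successor of $E_\Gamma$.
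\item If $E_\Delta$ is a $\Box$-successor of $E_\Gamma$ and $\Box\psi\in\Gamma\cap\Sigma$, then $\psi\in\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $a$-basic $\beta$, both $\beta\to\Box\beta$ and $\neg\beta\to\Box\neg\beta$ are provable. Without knowledge, this is (Loc), (4) and (5). With knowledge, (KB) reduces the claim to $\Box=K_a$. It then follows from $\mathsf{S5}$, (SP) and (SN), because (Loc) and (D) yield $p\leftrightarrow B_ap$ for $p\in\Var_a$. Consequently, $\Gamma/\Box\subseteq\Delta$ implies $\Gamma_a=\Delta_a$.

For part (1), we first show that $E_\Gamma(a)=E_\Delta(a)$. This needs a further argument only if $\Lambda$ has (Con). Let $\mathcal C$ be the component of $F_\Gamma$ in $\st(\Gamma_a)$, and put
\[
\varphi:=\bigvee_{F\in\mathcal C}\delta_F,\qquad
\varphi_b:=\bigvee_{F\in\mathcal C}\delta_{F\setminus\{F(b)\}}\quad(b\neq a).
\]
We have $\varphi\in\Theta$ iff $F_\Theta\in\mathcal C$. We have $\varphi_b\in\Theta$ iff $F_\Theta$ agrees with a member of $\mathcal C$ outside the color $b$. As $b\neq a$, such an $F_\Theta$ lies in $\st(\Gamma_a)$, and therefore in $\mathcal C$. So $\varphi\leftrightarrow\varphi_b$ belongs to every $\Theta$ and is provable. By necessitation and (Con), so is $\varphi\to K_a\varphi$. Since $\varphi\in\Gamma$, and $\Gamma/K_a\subseteq\Gamma/\Box$ by (KB), we obtain $\varphi\in\Delta$. Thus $F_\Delta\in\mathcal C$, as required.

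This settles part (1) for $K_a$. If $\Box=B_a$, then any $B_a\psi\in\Delta\cap\Sigma$ lies in $\Gamma$, so that $\psi\in\Delta$. Hence $E_\Delta(a)\in T(E_\Delta)$.

In part (2), we have $\Gamma_a=\Delta_a$ and thus $\Box\psi\in\Delta$. We get $\psi\in\Delta$ from the truth axiom if $\Box=K_a$, and from the definition of the tail if $\Box=B_a$.
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
For all $\varphi\in\Sigma$ and all $\Gamma$, we have $M^c,E_\Gamma\models\varphi$ iff $\varphi\in\Gamma$.
\end{lemma}

\begin{proof}
We use induction on $\varphi$. Variables and Boolean connectives are immediate. The case $\Box\psi$ follows from Lemma~\ref{lem:access} and the existence lemma.

Let $\varphi=C_S\psi$. If $\varphi\in\Gamma$, then $\Box(\psi\wedge\varphi)\in\Gamma\cap\Sigma$ for all $\Box\in S$. By Lemma~\ref{lem:access}(2) and induction on the number of steps, $\psi\wedge\varphi\in\Delta$ whenever $E_\Delta$ is reachable from $E_\Gamma$. So $E_\Gamma$ satisfies $\varphi$. For the converse, let $\eta$ be the disjunction of the finitely many $\delta_{F_\Theta}$ with $M^c,E_\Theta\models\varphi$. Suppose that $\eta\in\Theta$, $\Box\in S$ and $\Theta/\Box\subseteq\Delta$. By Lemma~\ref{lem:access}(1), $E_\Delta$ satisfies $\psi$ and $\varphi$, so $\psi\wedge\eta\in\Delta$. By the existence lemma, $\eta\to\bigwedge_{\Box\in S}\Box(\psi\wedge\eta)$ is therefore provable, and (Ind) gives $\eta\to\varphi$. If $E_\Gamma$ satisfies $\varphi$, then $\eta\in\Gamma$ and hence $\varphi\in\Gamma$.
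\end{proof}

\begin{proposition}\label{prop:finite}
Every $\Lambda$-consistent formula is satisfiable in a finite model. The model can be chosen so that it is tail-complete if $\Lambda$ has \textup{(D)}, and normal if $\Lambda$ has \textup{(Con)} or has no knowledge operators.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:truth}, $\varphi_0$ is satisfiable in $M^c$. Under (D), each $\Gamma/B_a$ is contained in some $\Delta$, so $M^c$ is tail-complete by Lemma~\ref{lem:access}(1).

Suppose that $\Lambda$ has (Con). The star of $(u,\mathcal C)$ consists of the $E_\Gamma$ with $F_\Gamma\in\mathcal C$. If $F_\Gamma$ and $F_\Delta$ are adjacent, then they lie in the same component of the star of each common vertex, so $E_\Gamma$ and $E_\Delta$ are adjacent too. Hence $M^c$ is normal.

If there are no knowledge operators, we add to $M^c$ every missing set with one vertex of each color, as a hyperedge with empty tail. The result is normal. No new hyperedge is a $B_a$-successor of anything, so truth at the old hyperedges is unchanged, and so is tail-completeness.
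\end{proof}

\noindent\emph{From finite models to manifolds.} Let $M$ be a model, $G$ a chromatic complex, and $f\colon V(G)\to V(M)$ a color-preserving map. We call $f$ a \emph{homomorphism} if it maps hyperedges to hyperedges. A vertex $v$ is \emph{saturated} if $\{f(E)\mid E\in\st(v)\}=\st(f(v))$.

We turn $G$ into a model $f^*M$ by putting $\ell(v):=\ell(f(v))$ and defining tails as follows. A saturated vertex $v\in E$ lies in $T(E)$ iff $f(v)\in T(f(E))$. An unsaturated vertex lies in the tail of every hyperedge containing it. Distances are measured in the graph in which two vertices are joined if they share a hyperedge.

\begin{lemma}[Transfer]\label{lem:transfer}
If $M$ is tail-complete, then so is $f^*M$. Moreover, let $E$ be a hyperedge of $G$.
\begin{enumerate}
\item If all vertices at distance at most $d$ from $E$ are saturated, then $E$ and $f(E)$ satisfy the same $\LKB$-formulas of modal depth at most $d$.
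\item If all vertices are saturated, then $E$ and $f(E)$ satisfy the same formulas, including those with common operators.
\end{enumerate}
\end{lemma}

\begin{proof}
Tail-completeness is immediate from the definition. If $E(a)$ is saturated and $\Box\in\{B_a,K_a\}$, then $f$ maps the set of $\Box$-successors of $E$ onto the set of $\Box$-successors of $f(E)$. Part (1) follows by induction on $d$, as the vertices of a successor are at distance at most one from $E$. In part (2), paths of successors can be both projected and lifted, so induction on formulas applies.
\end{proof}

Our task is thus to saturate vertices while keeping control of the topology. The \emph{connected sum} of two disjoint chromatic complexes along hyperedges $E$ and $F$ is formed by identifying $E(a)$ with $F(a)$ for all $a$ and deleting these two hyperedges. Removing the interior of a top-dimensional simplex from a combinatorial sphere leaves a PL ball \cite[Ch.~3]{RS}. Hence a connected sum with a combinatorial sphere does not change the PL type.

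Let $O$ be the complex with two vertices of each color and all $2^n$ possible hyperedges. It is the boundary of a cross-polytope, and thus a combinatorial sphere. A \emph{move} at a hyperedge $E$ is a connected sum with $O$ along $E$. In other words, we add a set $R$ of $n$ new vertices, one of each color, and replace $E$ by the $2^n-1$ other possible hyperedges within $E\cup R$. The hyperedge $R$ is the \emph{core} of the move.

\begin{lemma}[Patches]\label{lem:patch}
Let $\sigma$ be a hyperedge of a finite model $M$. Start with a single hyperedge mapped onto $\sigma$, and call its vertices \emph{corners}. One can construct a finite complex with a homomorphism to $M$ extending this map, in which all corners are saturated, as follows:
\begin{enumerate}
\item if $M$ is normal, by one or more moves, each at a hyperedge containing a corner;
\item otherwise, by one move, followed by attaching copies of $O$, each at a single corner.
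\end{enumerate}
\end{lemma}

\begin{proof}
Make one move and map its core onto $\sigma$. In case (2), attach a copy of $O$ at $v$ for each corner $v$ and each $\tau\in\st(f(v))$, and map all hyperedges of this copy onto $\tau$.

In case (1), suppose that a corner $v$ is not yet saturated. By normality, there are $E\in\st(v)$ and $\tau\in\st(f(v))$ such that $\tau$ is adjacent to $f(E)$ but is not the image of a member of $\st(v)$. Let $b$ be the color in which $\tau$ and $f(E)$ differ. It is not the color of $v$. Make a move at $E$ and map the core onto $\tau$. Every new hyperedge is mapped onto $f(E)$ or $\tau$, according to whether its $b$-vertex is old or new. So $f$ remains a homomorphism, and $v$ now lies in a hyperedge with image $\tau$.

Every $u\in E$ still lies in a hyperedge with image $f(E)$: as $n\geq 3$, we can exchange a vertex of $E$ other than $u$ and $E(b)$ for a core vertex. Thus the image of no star shrinks, while that of $\st(v)$ grows. After finitely many steps, all corners are saturated.
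\end{proof}

We fix one such \emph{patch} for each $\sigma$. No hyperedge of a patch consists of corners only, and every other vertex lies in a hyperedge without corners. In case (1), cores are never removed, so they partition the non-corner vertices. Given a homomorphism $f$ from $G$ to $M$, we \emph{insert a patch} at $E$ by replacing $E$ with a fresh copy of the patch for $f(E)$, using the vertices of $E$ as corners. The map $f$ extends to a homomorphism under which these vertices are saturated.

\begin{proposition}\label{prop:realize}
Let $X$ be a manifold, $\sigma$ a hyperedge of a finite model $M$, and $d\geq 0$. There is a model $M'\in\PP(X)$ with a hyperedge that satisfies the same $\LKB$-formulas of modal depth at most $d$ as $\sigma$. If $M$ is tail-complete, then so is $M'$. If $M$ is normal, then $M'\in\HH(X)$.
\end{proposition}

\begin{proof}
Let $G_0:=O$, map all its hyperedges onto $\sigma$, and give its vertices \emph{level} $0$. A hyperedge has level $i$ if all its vertices do. We obtain $G_{i+1}$ from $G_i$ by inserting a patch at every hyperedge of level $i$, and we give the new vertices level $i+1$. Let $t:=d+2$.

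\emph{Saturation.} The levels of two vertices in a common hyperedge differ by at most one. Each vertex of level $i$ lies in a hyperedge of level $i$ in $G_i$. It is therefore saturated in $G_{i+1}$, and its star is not changed afterwards. So all vertices of level less than $t$ are saturated in $G_t$. In particular, some hyperedge $E$ through a vertex of level $0$ has image $\sigma$. All vertices at distance at most $d$ from $E$ have level at most $d+1<t$.

\emph{Topology.} The complex $G_t$ is a union of combinatorial spheres $O_1,\dots,O_k$, each obtained from a copy of $O$ by moves. If $M$ is normal, then $k=1$. Each later sphere was attached to the earlier ones at a single vertex. Hence two spheres share at most one vertex, and such a vertex has level less than $t$. Each sphere has a hyperedge of the current level when it is created, and inserting a patch there leaves a core of the next level in the same sphere. So each $O_j$ has a hyperedge $F_j$ of level $t$.

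Take a chromatic triangulation of $X$ with pairwise disjoint hyperedges $F'_1,\dots,F'_k$. Identify $F_j$ with $F'_j$, respecting colors, and delete these hyperedges. Call the result $G$. The same operation with disjoint copies of the $O_j$ is an iterated connected sum, and gives a triangulation $\widetilde G$ of $X$. If the natural map from $\widetilde G$ onto $G$ identifies two distinct faces, then they lie in copies of two different spheres, so they are vertices. Thus $|G|$ is a pinching of $X$, and it is homeomorphic to $X$ if $k=1$.

Extend $f$ to the remaining vertices in any color-preserving way. The stars of vertices of level less than $t$ have not changed. By Lemma~\ref{lem:transfer}, $M':=f^*M$ and $E$ are as required.
\end{proof}

\begin{theorem}[Completeness on a Fixed Manifold]\label{th:main}
Let $n\geq 3$ and let $X$ be a compact connected triangulable manifold of dimension $n-1$.
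\begin{enumerate}
\item $\EDL$ is sound and complete for $\PP^t(X)$.
\item $\KFF$ is sound and complete for $\HH(X)$, and so is $\KDFF$ for $\HH^t(X)$.
\item $\EDM$ is sound and complete for $\HH^t(X)$, whereas $\EDL$ is not complete for this class.
\end{enumerate}
\end{theorem}

\begin{proof}
Soundness follows from Section~\ref{sec:prelim} and Proposition~\ref{prop:sound}. If $\varphi$ is unprovable, then Proposition~\ref{prop:finite} yields a finite model satisfying $\neg\varphi$. It is tail-complete where required, and normal in parts (2) and (3). Now apply Proposition~\ref{prop:realize}, with $d$ the modal depth of $\varphi$. The last assertion follows from Example~\ref{ex:bowtie}.
\end{proof}

Since $\HH^t(X)\subseteq\PP^t(X)\subseteq\HH_n^{sut}$ and $\HH(X)\subseteq\HH_n^{su}$, parts (1) and (2) imply the hypergraph completeness theorems of \cite{source} for $n\geq 3$.

\begin{remark}
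Validity in each of these classes is decidable. Indeed, the models in Proposition~\ref{prop:finite} have computably bounded size, and normality and tail-completeness can be checked. The assumption $n\geq 3$ is necessary for the completeness claims in parts (2) and (3). For $n\leq 2$, a vertex of a manifold lies in at most two hyperedges, whereas for $n=2$ it is consistent that an agent considers three mutually exclusive valuations possible.
\end{remark}

\section{Common Knowledge and Common Belief}\label{sec:common}

The construction above leaves unsaturated vertices far away from the point of evaluation. A common operator can reach these vertices. We now give two conversions that overcome this difficulty. The first saturates all vertices, at the price of adding handles to the manifold.

\begin{proposition}\label{prop:closed}
Let $\sigma$ be a hyperedge of a finite normal model $M$. There is a chromatic closed combinatorial manifold with a homomorphism to $M$ such that all vertices are saturated and some hyperedge is mapped onto $\sigma$.
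\end{proposition}

The second works on a prescribed manifold, but it preserves only belief.

\begin{proposition}\label{prop:embed}
Let $n\geq 4$, let $X$ be a manifold, and let $\sigma$ be a hyperedge of a finite model $M$. There is a model $M'\in\HH(X)$ with a hyperedge that agrees with $\sigma$ on all formulas of $\LB$ with common operators. If $M$ is tail-complete, then so is $M'$.
\end{proposition}

These propositions are proved in Appendices~\ref{app:closed} and~\ref{app:embed}.

\begin{theorem}[Completeness with Common Operators]\label{th:common}
Let $n\geq 3$.
\begin{enumerate}
\item $\EDM\wC$ and $\KDFF\wC$ are sound and complete for $\MM^t$, and so is $\KFF\wC$ for $\MM$.
\item If $n\geq 4$, then for every manifold $X$, the system $\KDFF\wC$ is sound and complete for $\HH^t(X)$, and so is $\KFF\wC$ for $\HH(X)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Soundness holds as before. By Proposition~\ref{prop:finite}, an unprovable formula fails in a finite normal model, which is tail-complete where required. For part (1), apply Proposition~\ref{prop:closed} and Lemma~\ref{lem:transfer}(2). For part (2), apply Proposition~\ref{prop:embed}.
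\end{proof}

\begin{remark}
For $n=3$, part (2) fails for every $X$. Let $\psi_k$ say that each agent regards $k$ mutually exclusive valuations of another agent's variables as doxastically possible, and let $S=\{B_a\mid a\in\Ag\}$. Then $\psi_k\wedge C_S\psi_k$ is satisfiable: take $k$ suitably labeled vertices of each color, all possible hyperedges, and full tails. In any model of this formula, the reachable hyperedges span a graph of minimum degree at least $k$. By Euler's formula, finite simple graphs on a fixed compact surface have bounded minimum degree.
\end{remark}

It remains to ask whether common knowledge can be axiomatized on a single manifold. We write $C$ for $C_S$ with $S=\{K_a\mid a\in\Ag\}$. In a connected complex, $C$ quantifies over all hyperedges. We need the following classical results; see \cite{LS} for the first two.
\begin{itemize}
\item (Novikov, Boone) There is a finitely presented group $\Pi$ with undecidable word problem. Since the words equal to $1$ are recursively enumerable, the words $w\neq 1$ are not.
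\item (Kurosh, Grushko) If a subgroup of a free product $\Pi_0*\dots*\Pi_r$ meets a conjugate of each $\Pi_i$ non-trivially, then it is a free product of at least $r+1$ non-trivial groups. It therefore cannot be generated by $r$ elements.
\item (Zeeman \cite{Zeeman}) Let $Y$ and $Q$ be finite simplicial complexes, and let $g\colon|Y|\to|Q|$ be continuous and simplicial on a subcomplex $Z$. Then some subdivision of $Y$ that leaves $Z$ unchanged has a simplicial map to $Q$ agreeing with $g$ on $Z$.
\end{itemize}

\begin{theorem}[Non-Axiomatizability]\label{th:negative}
Let $n\geq 3$ and let $X$ be a manifold. The set of formulas that use only the modalities $K_a$ and $C$ and are valid in $\HH^t(X)$ is not recursively enumerable.
\end{theorem}

\begin{proof}
Let $\pi_1(X)$ be generated by $r$ elements. Let $\Pi_0,\dots,\Pi_r$ be copies of $\Pi*\langle z\rangle$, where $\langle z\rangle$ is infinite cyclic. Fix a finite connected simplicial complex $Q$ with fundamental group $\Pi_0*\dots*\Pi_r$. For a word $w$ in the generators of $\Pi$, let $w_i$ be the copy of $wzw^{-1}z^{-1}$ in $\Pi_i$. It is trivial if $w=1$. Otherwise it has infinite order, by the normal form for free products.

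From $w$, we compute closed edge paths in $Q$ representing $w_0,\dots,w_r$. By allowing repeated vertices, we give them a common length $L\geq 3$. We then list each vertex twice and obtain paths $\gamma_i\colon\ZZ_{2L}\to V(Q)$ with $\gamma_i(2j)=\gamma_i(2j+1)$.

Choose distinct variables $p_{a,x}$ and $m_{a,i,j}$ in $\Var_a$, for $x\in V(Q)$, $0\leq i\leq r$ and $j\in\ZZ_{2L}$. Let $\theta$ be the conjunction of
\[
\bigvee_{q}\ \bigwedge_{a}\Bigl(p_{a,q(a)}\wedge\bigwedge_{x\neq q(a)}\neg p_{a,x}\Bigr),
\]
where $q$ ranges over the maps $\Ag\to V(Q)$ whose image is a face, and of all formulas
\[
m_{a,i,j}\to\Bigl(p_{a,\gamma_i(j)}\wedge\neg K_a\neg\bigvee_b m_{b,i,j+1}\Bigr).
\]
Put $\varphi_w:=C\theta\wedge\bigwedge_{i\leq r}\neg C\neg\bigvee_a m_{a,i,0}$. We show that $\varphi_w$ is satisfiable in $\HH^t(X)$ iff $w=1$. Then $\neg\varphi_w$ is valid iff $w\neq 1$, which proves the theorem.

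Suppose that $\varphi_w$ holds in a model on $X$. Then $\theta$ holds everywhere, so the variables $p_{a,x}$ describe a simplicial map $g$ to $Q$. Say that an $a$-vertex has \emph{mark} $(i,j)$ if $m_{a,i,j}$ is true there. For each $i$, some vertex has mark $(i,0)$, and each vertex with mark $(i,j)$ shares a hyperedge with one that has mark $(i,j+1)$. As the model is finite, following the marks eventually repeats a vertex at position $0$ modulo $2L$. This gives a closed path whose image under $g$ traverses $\gamma_i$ a positive number of times. So $g_*\pi_1(X)$ contains a conjugate of a positive power of each $w_i$. This subgroup is generated by $r$ elements. By the theorems of Kurosh and Grushko, $w=1$.

Conversely, let $w=1$. Choose a triangulation of $X$ containing disjoint cycles $Z_0,\dots,Z_r$ of length $L$. Such cycles arise from the boundaries of disjoint triangles by subdividing sides. Map the $j$-th vertex of $Z_i$ to $\gamma_i(2j)$. This simplicial map on $\bigcup_i Z_i$ is null-homotopic, so it extends continuously to $X$ by the homotopy extension property. By Zeeman's theorem, it extends to a simplicial map $g$ on a triangulation of $X$ that still contains the cycles.

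Pass to the barycentric subdivision, colored by dimension. Label the barycenter of each face with $g(v)$ for some vertex $v$ of that face. For the side joining the $j$-th and $(j+1)$-th vertices of $Z_i$, choose the $j$-th. The labels on a hyperedge form a face of $Q$, and the labels along the subdivided $Z_i$ spell out $\gamma_i$. Encode the labels by the variables $p_{a,x}$, give the $j$-th vertex of the subdivided $Z_i$ the mark $(i,j)$, and assign no other marks. With full tails, this is a model of $\varphi_w$ in $\HH^t(X)$.
\end{proof}

The same reduction can be carried out inside the link of one vertex. Let $D_{a,b}\psi$ (\emph{distributed knowledge}) hold at $E$ iff $\psi$ holds at all hyperedges containing both $E(a)$ and $E(b)$.

\begin{corollary}
Let $n\geq 4$ and let $X$ be a manifold. In the language with the modalities $K_a$ and $D_{a,b}$, neither the validities of $\HH^t(X)$ nor those of $\MM^t$ are recursively enumerable.
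\end{corollary}

\begin{proof}
Fix an agent $c$. Form $\varphi_w$ for the other $n-1$ agents and the sphere $S^{n-2}$, with $r=0$. Obtain $\varphi'_w$ by replacing each $K_a$ with $D_{a,c}$, and then $C$ with $K_c$. At a hyperedge $E$, this formula says that $\varphi_w$ holds in the link of $v:=E(c)$, with $C$ quantifying over the whole link.

On a manifold of dimension at least three, this link is simply connected. To see this, choose a Euclidean ball or half-ball $U$ centered at $v$ inside the open cone neighborhood $N$ of $v$, and a scaled copy $N'\subseteq U$ of $N$. The inclusion $N'\setminus\{v\}\subseteq N\setminus\{v\}$ is a homotopy equivalence between spaces homotopy equivalent to the link, and it factors through the simply connected space $U\setminus\{v\}$. So if $\varphi'_w$ is satisfiable on a manifold, the argument above gives $w=1$.

If $w=1$, the construction above, started from a combinatorial sphere, gives a model of $\varphi_w$ on a combinatorial $(n-2)$-sphere. Its suspension by two $c$-colored vertices, with full tails, belongs to $\MM^t$ and satisfies $\varphi'_w$. Now form a connected sum with a chromatic triangulation of $X$, along a hyperedge through one of these two vertices. The star of the other is unchanged, so we obtain a model of $\varphi'_w$ in $\HH^t(X)$.
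\end{proof}

\section{Conclusion}\label{sec:conclusion}

For three or more agents, we have strengthened the completeness theorems for hypergraph semantics to finite models on any prescribed manifold, with pinch points allowed in the case of $\EDL$. Without pinch points, the language $\LKB$ gains exactly the connectedness scheme, and it cannot tell two manifolds apart. With common knowledge, the class of all closed combinatorial manifolds remains axiomatizable, but no single manifold is. Our results leave two questions about three agents open: the logic of common belief on a fixed surface, and the logic of distributed knowledge on surfaces. It would also be interesting to determine the logic of the particular subdivisions produced by iterated immediate snapshot protocols.

\appendix

\section{Proof of Proposition~\ref{prop:closed}}\label{app:closed}

We start from a manifold with many more hyperedges than vertices and saturate its vertices by patches. The surplus hyperedges are then used to absorb the vertices created by the patches.

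\emph{Dense manifolds.} Let $m\geq 2$. For $n=3$, take vertices $x_i,y_i,z_i$ with $i\in\ZZ_m$, and the hyperedges $\{x_i,y_j,z_k\}$ with $i+j+k\in\{0,1\}$. Each vertex link is a cycle of length $2m$. So this is a chromatic closed surface with $3m$ vertices and $2m^2$ hyperedges. For $n\geq 4$, take the join of two cycles of length $2m$, each using two colors, and of $n-4$ two-point sets, each using one color. This is a chromatic combinatorial sphere with $4m+2(n-4)$ vertices and at least $4m^2$ hyperedges.

Let $s$ be the number of hyperedges of $M$, and let $c$ be the largest number of cores in a patch. For large $m$, we obtain a chromatic closed combinatorial manifold with $\nu$ vertices and at least $(cs+1)\nu$ hyperedges. Let $Z$ be the disjoint union of copies $Z_\tau$ of it, one for each hyperedge $\tau$ of $M$. Let $f$ map all hyperedges of $Z_\tau$ onto $\tau$.

\emph{Saturation.} In each $Z_\tau$, choose at most $\nu$ hyperedges covering all vertices, and insert patches there. Call the result $Y$. Since $M$ is normal, $Y$ arises from $Z$ by moves, so its vertex links are combinatorial spheres. All vertices of $Z$ are saturated in $Y$. The remaining vertices are partitioned by the set $\mathcal R$ of cores, and $|\mathcal R|\leq cs\nu$. Each $Z_\tau$ retains at least $cs\nu$ untouched hyperedges. Hence there is an injection $h$ from $\mathcal R$ to the untouched hyperedges with $f(h(R))=f(R)$.

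\emph{Gluing.} We want to identify $R$ with $h(R)$. To keep the result a simplicial manifold, we make the identifications between different copies of $Y$. Let $A:=\ZZ_3^{\mathcal R}$, with unit vectors $e_R$. For $g\in A$, define an injection $\iota_g\colon V(Y)\to V(Z)\times A$ by
\[
\iota_g(v):=(v,g)\quad(v\in V(Z)),\qquad
\iota_g(R(a)):=\bigl(h(R)(a),\,g+e_R\bigr)\quad(R\in\mathcal R,\ a\in\Ag).
\]
Write $Y_g:=\iota_g(Y)$. Let $N$ be the chromatic complex whose hyperedges are the sets $\iota_g(E)$, where $g\in A$ and $E$ is a hyperedge of $Y$ outside $\mathcal R\cup h(\mathcal R)$.

The map $(v,g)\mapsto f(v)$, composed with any $\iota_g$, is $f$. So it is a homomorphism from $N$ to $M$. A vertex $v\in V(Z)$ is already saturated by the hyperedges through $v$ in one inserted patch. These are neither cores nor untouched, and so they have not been deleted. Hence every vertex $(v,g)$ of $N$ is saturated.

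\emph{Links.} The vectors $0$, $e_R$, $-e_R$ and $e_R-e_{R'}$, for $R\neq R'$, are pairwise distinct in $A$. The second coordinates occurring in $Y_g$ are $g$ and the elements $g+e_R$. It follows that two different copies share at most one second coordinate, and that
\begin{equation}\label{eq:meet}
\begin{aligned}
V(Y_{g-e_R})\cap V(Y_g)&=h(R)\times\{g\},\\
V(Y_{g-e_R})\cap V(Y_{g-e_{R'}})&=(h(R)\cap h(R'))\times\{g\}\qquad(R\neq R').
\end{aligned}
\end{equation}
A vertex $x=(v,g)$ belongs to $Y_g$, to the copies $Y_{g-e_R}$ with $v\in h(R)$, and to no other copy. Let $L_0$ and $L_R$ be its links in these copies. They are combinatorial $(n-2)$-spheres, and $L_R$ shares with $L_0$ the top-dimensional face $F_R:=(h(R)\setminus\{v\})\times\{g\}$. The faces $F_R$ are distinct because $h$ is injective. By~\eqref{eq:meet}, a vertex of $L_R$ outside $F_R$ lies in none of the other links.

The deleted hyperedges through $x$ are exactly the sets $F_R\cup\{x\}$. Indeed, $v$ lies in no core of $Y$, while a vertex of a core $R$ lies in no other core and in no untouched hyperedge. So the link of $x$ in $N$ arises from $L_0$ by taking the connected sum with each $L_R$ along $F_R$. It is therefore a combinatorial sphere.

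Finally, the vertices $(v,g)$ with $v\in V(Z_\sigma)$ are saturated, so some hyperedge of $N$ is mapped onto $\sigma$. The connected component of $|N|$ containing it gives the required manifold.\qed

\section{Proof of Proposition~\ref{prop:embed}}\label{app:embed}

We use two results from PL topology.
\begin{itemize}
\item (Adiprasito and Pat\'akov\'a \cite[Theorem~2]{AP}) If a finite simplicial complex embeds piecewise linearly in a PL manifold, then it is a subcomplex of a triangulation of that PL manifold.
\item (Izmestiev, Klee and Novik \cite[Theorem~3.1]{IKN}) Let $J$ be a subcomplex of a finite simplicial complex of dimension $n-1$. Every proper $n$-coloring of $J$ extends to a proper $n$-coloring of a stellar subdivision of the larger complex in which no face of $J$ is subdivided.
\end{itemize}

\emph{Separating the hyperedges.} Number the agents $0,\dots,n-1$ and the hyperedges of $M$ as $\sigma_0,\dots,\sigma_{s-1}$. Let $k\geq\max(n,s)$ be prime. Let $J$ have the vertex set $V(M)\times\ZZ_k$ and the hyperedges
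\[
\{(\sigma_j(a),\,i+aj)\mid a\in\Ag\}\qquad(0\leq j<s,\ i\in\ZZ_k).
\]
Any two vertices of such a hyperedge determine $j$ and $i$. So distinct hyperedges share at most one vertex. The first projection $f$ is a homomorphism to $M$ under which every vertex is saturated. By Lemma~\ref{lem:transfer}, some hyperedge of $f^*M$ satisfies the same formulas as $\sigma$.

\emph{Embedding.} Since $n-1\geq 3$, we can place the vertices $u$ of $J$, and one point $z_E$ for each hyperedge $E$, in $\mathbb R^{n-1}$ so that no four points are coplanar. The segments $[z_E,u]$ with $u\in E$ then meet only in common endpoints. Thicken the segments at $z_E$ to a PL ball $P_E$, consisting of a small cube around $z_E$ and, for each $u\in E$, a thin cone with apex $u$ and base in a facet of the cube. If the cubes and bases are small enough, then $P_E\cap P_F=E\cap F$ for $E\neq F$.

On a PL sphere of dimension at least two, any $n$ distinct points can be sent to any other $n$ distinct points, in a prescribed order, by a PL homeomorphism. Extending by coning, we find a PL homeomorphism from the simplex $E$ onto $P_E$ that sends each vertex $u$ to the point $u$. As distinct hyperedges share at most one vertex, these maps combine to a PL embedding of $|J|$ in $\mathbb R^{n-1}$, and hence in the PL sphere $S^{n-1}$.

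By the two cited results, $J$ is a subcomplex of a chromatic combinatorial $(n-1)$-sphere, with the same colors. This sphere has a hyperedge outside $J$, because no two hyperedges of $J$ are adjacent. A connected sum along that hyperedge with a chromatic triangulation of $X$ gives a chromatic triangulation $G$ of $X$ containing $J$.

\emph{The model.} On $J$, keep the valuation and the tails of $f^*M$. Give all other vertices the empty valuation, and put $T(E):=E\setminus V(J)$ for every hyperedge $E$ of $G$ outside $J$. The resulting model $M'$ is tail-complete if $M$ is. Every hyperedge of $J$ has the same $B_a$-successors in $M'$ as in $f^*M$. It therefore satisfies the same formulas of $\LB$ with common operators in both models.\qed

\end{document}
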